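# AN ITERATED LOGARITHM THRESHOLD FOR THE DOUBLE INERTIAL SUBGRADIENT EXTRAGRADIENT METHOD IN $L_p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-adaptive double inertial subgradient extragradient method in infinite-dimensional $L_p$, $1<p\le2$, without the safeguard that forces its inertial terms to vanish. Let $\mu<p-1$ be the constant in the step size rule. Let $\Theta$ be the supremum of the bounds on the inertial parameters that guarantee strong convergence for all solvable variational inequalities with a Lipschitz operator that is monotone, or pseudomonotone and weakly sequentially continuous, and for all relaxation parameters in $(0,1]$ bounded away from zero. We prove that
$$\Theta\sim\frac{p-1}{2}\,\log\min\Big\{\frac1{p-1},\ \frac{p-1}{\mu}\log\frac1{p-1}\Big\}\qquad(p\downarrow1),$$
uniformly as long as $\mu/(p-1)$ stays away from $1$. When this ratio is fixed, the threshold is asymptotic to $\frac12(p-1)\log\log\frac1{p-1}$. Sharpness comes from cycles of the method, with relaxation close to $1$, on unconstrained strongly monotone equations in $\ell_p^N$.

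**Keywords.** Variational inequality, subgradient extragradient method, double inertia, self-adaptive step size, sharp threshold, $L_p$ space.

## 1. Introduction

Variational inequalities have served since the work of Stampacchia [17] as a common model for constrained problems in mechanics, optimization and economics. Given a closed convex subset $C$ of a real Banach space $E$ and an operator $A:E\to E^*$, one seeks $x\in C$ with
$$\langle y-x,Ax\rangle\ge0\qquad\forall\,y\in C.\tag{1.1}$$
We write $VI(C,A)$ for the set of solutions.

Censor et al. [4] replaced the second projection in Korpelevich's extragradient method [10] by a projection onto a half-space. Cai et al. [3] carried this method to 2-uniformly convex Banach spaces, and Ma [13] added a step size rule that does not use the Lipschitz constant. Khan et al. [7] studied an inertial version in the same setting.

In Hilbert spaces, inertial parameters need not tend to zero. Alvarez and Attouch [2] allow nondecreasing parameters bounded by a number below $1/3$ in the proximal point method. Two different inertial steps are treated by Yao et al. [20] and by Cortild and Peypouquet [5]. Ugwunnadi et al. [18] brought the double inertial method to Banach spaces by extrapolating in the dual space:
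$$Jz_n=Jx_n+\delta_n(Jx_n-Jx_{n-1}),\qquad Jw_n=Jx_n+\theta_n(Jx_n-Jx_{n-1}),\tag{1.2}$$
where $J$ is the normalized duality mapping.

Their analysis uses two restrictions. First, the constant $\mu$ in the step size rule must be smaller than the 2-uniform convexity constant of $E$, which is $p-1$ for $L_p$. Second, the inertial terms are capped by the safeguard
$$\max\{\delta_n,\theta_n\}\,\|Jx_n-Jx_{n-1}\|\le\tau_n=o(\alpha_n),\tag{1.3}$$
where $\alpha_n\to0$ is the regularization parameter. These two restrictions play unrelated roles in [18], which suggests the following question.

> *If the safeguard (1.3) is removed, how much inertia does the method tolerate in $L_p$, and does the answer depend on $\mu$?*

A natural guess is a constant multiple of $p-1$. Indeed, the Bregman distance of $|t|^q$, where $q=p/(p-1)$, is symmetric up to a constant factor (Kindermann [8]), and its symmetry coefficient is asymptotic to $1/(2q)$ (Nilsson and Giselsson [14]). This guess is too small by an unbounded factor, and the factor depends on $\mu$. Our contributions are as follows.

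- We determine the threshold $\Theta$ asymptotically as $p\downarrow1$, including the leading constant, for $\mu/(p-1)$ bounded away from $1$ (Theorem 3.8). The threshold is the one valid for all relaxation parameters $\beta_n\in(0,1]$ bounded away from zero. For fixed $\nu\in(0,1)$ and $a>0$,
$$\Theta\sim\begin{cases}\frac12(p-1)\log\log\frac1{p-1},&\mu=\nu(p-1),\\[2pt] \frac12\min\{a,1\}\,(p-1)\log\frac1{p-1},&\mu=(p-1)^{1+a}.\end{cases}$$
So a more cautious step size rule permits more inertia, but asymptotically nothing is gained below $\mu=(p-1)^2$.
- Below the threshold, the sequences $\delta_n$ and $\theta_n$ may be arbitrary. The proof uses a family of weighted triangle inequalities for the Lyapunov functional of $L_p$ (Lemma 3.4), at two different scales.
- Asymptotically just above the threshold, with $\beta_n$ near $1$, the method can cycle on an unconstrained, Lipschitz, strongly monotone equation, while the step size rule never reduces the step (Theorem 4.1).

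We know of no earlier determination of such a threshold in $L_p$. Cycles have been used to bound momentum in Euclidean spaces by Lessard et al. [11] and Goujaud et al. [6]. The use of Kirszbraun's theorem to interpolate monotone operators is standard; see [15].

Section 2 collects known facts. Section 3 proves convergence and states the threshold. Section 4 constructs the cycles, and Section 5 concludes.

## 2. Preliminaries

Throughout, $E$ is a real space $L_p(\Omega)$ with $1<p\le2$, and
$$k=\frac1{p-1},\qquad q=k+1,\qquad\psi(t)=|t|^k\operatorname{sgn}t.$$
The duality mapping $J:E\to E^*=L_q(\Omega)$ is a homogeneous bijection, uniformly continuous on bounded sets, and $J^{-1}\xi=\|\xi\|^{1-k}\psi(\xi)$. Alber's functional [1] is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$
Direct expansion gives the following properties.

- **(P1)** $\phi(x,z)=\phi(x,y)+\phi(y,z)+2\langle x-y,Jy-Jz\rangle$.
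- **(P2)** $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$.
- **(P3)** $\phi(rx,sy)=(r-s)^2+rs\,\phi(x,y)$ for unit vectors $x,y$ and $r,s\ge0$.
- **(P4)** If $Jw=(1-t)Jy+tJz$ with $t\in\mathbb R$, then $\phi(x,w)-(1-t)\phi(x,y)-t\phi(x,z)$ does not depend on $x$.

For a nonempty closed convex set $D$, the generalized projection $\Pi_Dx$ is the minimizer of $\phi(\cdot,x)$ over $D$. An operator $A$ is *pseudomonotone on $C$* if, for $x,y\in C$, $\langle y-x,Ax\rangle\ge0$ implies $\langle y-x,Ay\rangle\ge0$.

**Lemma 2.1** ([1]). *If $u=\Pi_Dx$ and $z\in D$, then $\langle z-u,Jx-Ju\rangle\le0$ and $\phi(z,u)\le\phi(z,x)-\phi(u,x)$.*

**Lemma 2.2** ([19]). *For all $x,y\in E$, $\phi(x,y)\ge(p-1)\|x-y\|^2$.*

**Lemma 2.3** (Minty's lemma). *If $A$ is continuous and pseudomonotone on $C$, then*
$$VI(C,A)=\{x\in C:\langle z-x,Az\rangle\ge0\ \ \forall z\in C\}.$$
*In particular, $VI(C,A)$ is closed and convex.*

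**Lemma 2.4** ([16]). *Let $\Gamma_n\ge0$, $t_n\in(0,1)$, $\sum t_n=\infty$ and $\Gamma_{n+1}\le(1-t_n)\Gamma_n+t_ns_n$. Suppose that $\limsup_i s_{n_i}\le0$ for every subsequence with $\liminf_i(\Gamma_{n_i+1}-\Gamma_{n_i})\ge0$. Then $\Gamma_n\to0$.*

**Lemma 2.5.** *A Lipschitz, strongly monotone map $A_0$ from a subset of $\mathbb R^N$ into $\mathbb R^N$ has a Lipschitz, strongly monotone extension to $\mathbb R^N$. The extension has exactly one zero.*

*Proof.* For small $t>0$, the map $I-tA_0$ is a strict Euclidean contraction. By Kirszbraun's theorem [9], it extends to a strict contraction $T$ of $\mathbb R^N$. Take $(I-T)/t$. ∎

## 3. Main Results

**Assumption 3.1.**

- **(A1)** $C\subset E$ is closed and convex, and $VI(C,A)\ne\emptyset$.
- **(A2)** $A:E\to E^*$ is $L$-Lipschitz and pseudomonotone on $C$.
- **(A3)** On $C$, the operator $A$ is monotone or weakly sequentially continuous.
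- **(A4)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\beta_n\in[b,1]$ for some $b>0$.
- **(A5)** $\mu>0$ and $\nu:=\mu/(p-1)<1$.

**Algorithm 3.2.** Choose $x_0,x_1\in E$ and $\lambda_1>0$. For $n\ge1$, proceed as follows.

**Step 1.** Choose $\delta_n,\theta_n\ge0$ and define $z_n,w_n$ by (1.2).

**Step 2.** Compute
$$\begin{cases}y_n=\Pi_CJ^{-1}(Jw_n-\lambda_nAw_n),\\ T_n=\{x\in E:\langle x-y_n,Jw_n-\lambda_nAw_n-Jy_n\rangle\le0\},\\ u_n=\Pi_{T_n}J^{-1}(Jw_n-\lambda_nAy_n),\\ v_n=(1-\alpha_n)u_n,\\ x_{n+1}=J^{-1}\big((1-\beta_n)Jz_n+\beta_nJv_n\big).\end{cases}$$

**Step 3.** If $\langle u_n-y_n,Aw_n-Ay_n\rangle>0$, put
$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu(\|w_n-y_n\|^2+\|u_n-y_n\|^2)}{2\langle u_n-y_n,Aw_n-Ay_n\rangle}\Big\}.$$
Otherwise put $\lambda_{n+1}=\lambda_n$.

This is the algorithm of [18] without (1.3). We define $A$ on all of $E$ because $w_n$ may leave $C$. The denominator in Step 3 has the sign used in [13] and in the estimates of [18]; the rule displayed in [18] has the opposite sign.

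Call $\theta\in[0,1)$ *admissible* if $\{x_n\}$ converges strongly to a solution for all data satisfying Assumption 3.1 with the given $\mu$, all $x_0,x_1,\lambda_1$, and all sequences $\delta_n,\theta_n\in[0,\theta]$. Let $\Theta(E,\mu)$ be the supremum of the admissible numbers.

We call $(\kappa_1,\kappa_2)$ a *triangle pair* if
$$\phi(x,z)\le\kappa_1\phi(x,y)+\kappa_2\phi(y,z)\qquad\forall\,x,y,z\in E.$$
Necessarily $\kappa_1,\kappa_2\ge1$. The next two lemmas show how far $\kappa_1$ can be lowered at the expense of $\kappa_2$.

**Lemma 3.3.** *For real $a,b$, put $B(a,b)=|a|^q-|b|^q-q\psi(b)(a-b)$. If $0<s\le1$, then*
$$B(c,a)\le(1+1/s)\,B(b,a)+\big(1+(1+2s)^k\big)B(c,b)\qquad\forall\,a,b,c\in\mathbb R.$$

*Proof.* Put $K=(1+2s)^k$ and $c'=b-s(c-b)$. We first show that
$$B(c',b)\le sK\,B(c,b).\tag{3.1}$$
For $b=0$, this says $s^q\le sK$. By homogeneity we may otherwise take $b=1$, $c=1-u$ and $c'=1+su$.

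Suppose $u\le0$. Since $|1-t|^{q-2}\le(1+t)^{q-2}$ for $t\ge0$, and $B(\cdot,1)$ is convex,
$$B(1-s|u|,1)\le B(1+s|u|,1)\le sB(1+|u|,1).$$

Suppose $u\ge0$. Both sides of (3.1) vanish at $u=0$, so it suffices to compare their derivatives, that is, to show
$$(1+su)^k-1\le K\big(1-\psi(1-u)\big).$$
For $u\le1$, convexity bounds the left side by $Ku$, and $u\le1-(1-u)^k$. For $u\ge1$, we have $1+su\le(1+2s)\max\{1,u-1\}$, so the left side is at most $K(1+(u-1)^k)$. This proves (3.1).

Now let $X=q(\psi(b)-\psi(a))(c-b)$. Then
$$B(c,a)=B(c,b)+B(b,a)+X,\qquad0\le B(c',a)=B(c',b)+B(b,a)-sX.$$
The second relation and (3.1) give $X\le KB(c,b)+B(b,a)/s$. Substitute this into the first. ∎

**Lemma 3.4.** *If $0<\eta\le1/4$ and $0<t\le\eta^2/4$, then*
$$\kappa_1=\frac1t,\qquad\kappa_2=\frac4{\eta^2}\exp\frac{2kt}{1-2\eta}$$
*form a triangle pair.*

*Proof.* Put $s=t/(1-\eta-t)$, so that $1+1/s=(1-\eta)\kappa_1$. Since $s\le t/(1-2\eta)\le1$, we also have $1+(1+2s)^k\le(1-\eta)\kappa_2$.

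For unit vectors $\hat x,\hat y$, we have $\psi(J\hat x)=\hat x$, and hence $\int B(J\hat y,J\hat x)=\frac q2\phi(\hat x,\hat y)$. Integrating Lemma 3.3 therefore gives, for unit vectors,
$$\phi(\hat x,\hat z)\le(1-\eta)\big[\kappa_1\phi(\hat x,\hat y)+\kappa_2\phi(\hat y,\hat z)\big].\tag{3.2}$$

In general, write $x=r_1\hat x$, $y=r_2\hat y$, $z=r_3\hat z$ with $r_i\ge0$, and put $m=\max\{r_1,r_3\}$. Note that $\kappa_1,\kappa_2\ge4/\eta^2\ge2$.

If $r_2\ge(1-\eta)m$, then $(1-\eta)r_1r_3\le\min\{r_1r_2,r_2r_3\}$. The assertion follows from (P3), (3.2) and the inequality $(r_1-r_3)^2\le2(r_1-r_2)^2+2(r_2-r_3)^2$.

If $r_2<(1-\eta)m$, then (P3) gives
$$\phi(x,z)\le4m^2\le\frac4{\eta^2}(m-r_2)^2\le\frac4{\eta^2}\big[\phi(x,y)+\phi(y,z)\big].\qquad∎$$

We turn to the algorithm, and put
$$H_n=\phi(u_n,y_n)+\phi(y_n,w_n),\qquad\nu_n=\nu\lambda_n/\lambda_{n+1}.$$
The first estimate below is the usual one [13, 18]. The second is what links $\mu$ to the inertia.

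**Lemma 3.5.** *Under Assumption 3.1, $\lambda_n$ decreases to a positive limit, so $\nu_n\to\nu$. For $x^*\in VI(C,A)$,*
$$\phi(x^*,u_n)\le\phi(x^*,w_n)-(1-\nu_n)H_n,\qquad\phi(u_n,y_n)\le\nu_nH_n.\tag{3.3}$$

*Proof.* Lipschitz continuity gives $\lambda_n\ge\min\{\lambda_1,\mu/L\}$. By Step 3 and Lemma 2.2,
$$2\lambda_n\langle u_n-y_n,Aw_n-Ay_n\rangle\le\nu_nH_n.\tag{3.4}$$
We have $C\subset T_n$ by Lemma 2.1, and $\langle y_n-x^*,Ay_n\rangle\ge0$ by pseudomonotonicity. Thus Lemma 2.1 and (P1) yield
$$\begin{aligned}\phi(x^*,u_n)&\le\phi(x^*,w_n)-\phi(u_n,w_n)+2\lambda_n\langle y_n-u_n,Ay_n\rangle\\&=\phi(x^*,w_n)-H_n+2\langle u_n-y_n,Jw_n-\lambda_nAy_n-Jy_n\rangle.\end{aligned}$$
Since $u_n\in T_n$, the last term is at most the left side of (3.4). This proves the first estimate.

For the second, add the inequalities
$$\langle u_n-y_n,Jw_n-\lambda_nAw_n-Jy_n\rangle\le0,\qquad\langle y_n-u_n,Jw_n-\lambda_nAy_n-Ju_n\rangle\le0.$$
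They express $u_n\in T_n$ and Lemma 2.1, respectively. By (P2) and (3.4), we obtain $\phi(u_n,y_n)+\phi(y_n,u_n)\le\nu_nH_n$. ∎

The next lemma is of a standard type; compare [12].

**Lemma 3.6.** *Under Assumption 3.1, if $y_{n_i}\rightharpoonup y$ and $\|w_{n_i}-y_{n_i}\|\to0$, then $y\in VI(C,A)$.*

*Proof.* Clearly $y\in C$. Lemma 2.1, the uniform continuity of $J$ on bounded sets, and $\inf\lambda_n>0$ give
$$\liminf_i\langle z-y_{n_i},Ay_{n_i}\rangle\ge0\qquad\forall\,z\in C.$$
If $A$ is monotone on $C$, this implies $\langle z-y,Az\rangle\ge0$, and Lemma 2.3 applies.

Suppose instead that $A$ is weakly sequentially continuous on $C$. Pass to a subsequence with $\langle y_{n_i},Ay_{n_i}\rangle\to l$. Then $\langle z,Ay\rangle\ge l$ on $C$. If equality holds throughout $C$, then $y$ solves (1.1).

Otherwise, choose $z'\in C$ with strict inequality. For $z\in C$ and $0<t<1$, put $z^t=(1-t)z+tz'$. For large $i$ we have $\langle z^t-y_{n_i},Ay_{n_i}\rangle>0$, and so $\langle z^t-y_{n_i},Az^t\rangle\ge0$. Let $i\to\infty$, then $t\to0$, and apply Lemma 2.3. ∎

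**Theorem 3.7.** *Let Assumption 3.1 hold, and let $(\kappa_1,\kappa_2)$ and $(\kappa_1',\kappa_2')$ be triangle pairs. Suppose that $\delta_n,\theta_n\in[0,\theta]$, where*
$$\theta\kappa_1<1,\qquad6\,\theta\kappa_2\,(\nu\kappa_1'+\kappa_2')<(1-\nu)(1-\theta\kappa_1)^2.\tag{3.5}$$
*Then $\{x_n\}$ converges strongly to the element $x^\dagger$ of least norm in $VI(C,A)$.*

*Proof.* Put $\omega=1-\theta\kappa_1$ and $r=\theta\kappa_2$. Choose $c$ with
$$6r/\omega^2<c<(1-\nu)/(\nu\kappa_1'+\kappa_2'),$$
and let $\gamma=c\omega^2/4$. Then $c<1$, $\theta<1/6$ and $3r/2<\gamma\le\omega$. Write
$$a_n=\phi(x^\dagger,x_n),\qquad\Delta_n=a_n-a_{n-1},\qquad e_n=\phi(x_n,x_{n-1}).$$
All estimates below are for sufficiently large $n$.

**Step 1: the extragradient step.** The second triangle pair and (3.3) give $\phi(u_n,w_n)\le(\nu_n\kappa_1'+\kappa_2')H_n$. Hence there is $c'>0$ such that
$$c\,\phi(u_n,w_n)\le H_n,\qquad\phi(x^\dagger,u_n)\le\phi(x^\dagger,w_n)-c\,\phi(u_n,w_n)-c'H_n.\tag{3.6}$$

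**Step 2: the extrapolations.** Fix $n$. For $t\in[0,\theta]$, put
$$x^t=J^{-1}\big((1+t)Jx_n-tJx_{n-1}\big),\qquad Q_t(x)=(1+t)\phi(x,x_n)-t\phi(x,x_{n-1}).$$
Then $Q_t(x^\dagger)=a_n+t\Delta_n$, and the first triangle pair gives
$$\omega\,\phi(x,x_n)-re_n\le Q_t(x)\le2\phi(x,x_n).\tag{3.7}$$
By (P4), $\phi(x,x^t)=Q_t(x)+R_t$ with $R_t$ independent of $x$. Taking $x=x_n$ shows that $R_t\ge0$. Taking $x=x^t$ shows that $R_t\le re_n$. With $t=\delta_n$, and then with $t=\theta_n$ and (3.6), we obtain
$$\phi(x^\dagger,z_n)-\phi(x_{n+1},z_n)\le a_n+\delta_n\Delta_n-\omega e_{n+1}+re_n,\tag{3.8}$$
$$\phi(x^\dagger,u_n)\le a_n+\theta_n\Delta_n-c\omega\,\phi(u_n,x_n)+re_n-c'H_n.\tag{3.9}$$

**Step 3: the relaxation.** The point $Jx_{n+1}$ lies on the segment from $Jz_n$ to $Jv_n$. By monotonicity of $J$, it follows that $\langle v_n-x_{n+1},Jx_{n+1}-Jz_n\rangle\ge0$. So (P1) gives $\phi(x_{n+1},z_n)\le\phi(v_n,z_n)$, that is, $Q_{\delta_n}(x_{n+1})\le Q_{\delta_n}(v_n)$. By (3.7) and (P3),
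$$\omega e_{n+1}-re_n\le2\phi(v_n,x_n)\le4\phi(u_n,x_n)+4\alpha_n^2\|u_n\|^2.\tag{3.10}$$
Moreover, (P4) and a direct expansion give
$$a_{n+1}\le(1-\beta_n)\big[\phi(x^\dagger,z_n)-\phi(x_{n+1},z_n)\big]+\beta_n\phi(x^\dagger,v_n),$$
$$\phi(x^\dagger,v_n)=\phi(x^\dagger,u_n)+\alpha_n\big[\|x^\dagger\|^2-(1-\alpha_n)\|u_n\|^2-\phi(x^\dagger,u_n)\big].$$
Put
$$m_n=(1-\beta_n)\delta_n+\beta_n\theta_n\in[0,\theta],\qquad\sigma_n=\|x^\dagger\|^2-(1-2\alpha_n)\|u_n\|^2,$$
and $f_n=\alpha_n\beta_n(\sigma_n-\phi(x^\dagger,u_n))$. Combining the last two relations with (3.8)–(3.10), we get
$$\Delta_{n+1}+\gamma e_{n+1}\le m_n\Delta_n+\tfrac54re_n-bc'H_n+f_n.\tag{3.11}$$

**Step 4: a Lyapunov sequence.** As in [2], we pass to positive parts. Put
$$P_n=\max\{0,\Delta_n+\gamma e_n\},\qquad\Gamma_n=a_n+\gamma e_n+\tfrac15P_n,\qquad G_n=P_n+e_n+H_n.$$
Since $m_n\Delta_n\le\theta P_n$, inequality (3.11) gives $P_{n+1}\le\theta P_n+\frac54re_n+\max\{0,f_n\}$. With $\chi(f)=\max\{f,6f/5\}$, it follows that
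$$\begin{aligned}\Gamma_{n+1}-\Gamma_n&\le-\tfrac15(1-6\theta)P_n-(\gamma-\tfrac32r)e_n-bc'H_n+\chi(f_n)\\&\le-2\varepsilon G_n+\chi(f_n)\end{aligned}$$
for some $\varepsilon>0$.

Next, $a_n\le\kappa_1\phi(x^\dagger,u_n)+\kappa_2\phi(u_n,x_n)$. By (3.7), $R_{\theta_n}\ge0$ and (3.6), we also have $\omega\phi(u_n,x_n)\le H_n/c+re_n$. Hence $\Gamma_n\le M(\phi(x^\dagger,u_n)+G_n)$ for a constant $M$. Therefore
$$f_n\le\alpha_n\beta_n(\sigma_n-\Gamma_n/M+G_n).$$
The function $\chi$ is increasing and sublinear, and $\alpha_n\to0$. Consequently,
$$\Gamma_{n+1}\le(1-t_n)\Gamma_n+t_nM\sigma_n-\varepsilon G_n,\tag{3.12}$$
where $t_n$ is either $\alpha_n\beta_n/M$ or $6\alpha_n\beta_n/(5M)$. In particular, $t_n\to0$ and $\sum t_n=\infty$.

**Step 5: convergence.** Since $\sigma_n\le\|x^\dagger\|^2$, inequality (3.12) shows that $\{\Gamma_n\}$ is bounded. Hence $\{x_n\}$ and $\{w_n\}$ are bounded, and by (3.3) so are $\{u_n\}$ and $\{y_n\}$.

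Suppose $\liminf_i(\Gamma_{n_i+1}-\Gamma_{n_i})\ge0$. Then (3.12) gives $G_{n_i}\to0$. By Lemma 2.2, $\|u_{n_i}-y_{n_i}\|\to0$ and $\|y_{n_i}-w_{n_i}\|\to0$. By Lemma 3.6, every weak cluster point of $\{u_{n_i}\}$ is a solution. Thus $\liminf_i\|u_{n_i}\|\ge\|x^\dagger\|$, and so $\limsup_i\sigma_{n_i}\le0$.

Lemma 2.4 now gives $\Gamma_n\to0$, and Lemma 2.2 gives $x_n\to x^\dagger$. ∎

For $p<2$ and $0<\nu<1$, define
$$\Lambda=\log\min\{k,\ \nu^{-1}\log k\},\qquad\text{so that}\qquad\log\log k\le\Lambda\le\log k.$$
We can now state the main theorem.

**Theorem 3.8.** *Let $E=L_p(\Omega)$ be infinite-dimensional.*

*(a) If $1<p\le2$ and $0<\mu<p-1$, then $\Theta(E,\mu)\ge10^{-5}(p-1-\mu)$.*

*(b) Fix $\nu_0\in(0,1)$. As $p\downarrow1$, uniformly in $\Omega$ and in $0<\mu\le\nu_0(p-1)$,*
$$\Theta(E,\mu)=(1+o(1))\,\frac{(p-1)\Lambda}{2}.$$

*Proof.* (a) Lemma 3.4 with $\eta=1/4$ and $t=1/(64k)$ shows that $(64k,69)$ is a triangle pair. Use it for both pairs in (3.5), with $\theta=10^{-5}(1-\nu)/k$. The left side of the second inequality is less than $0.56(1-\nu)$, and the right side exceeds $0.99(1-\nu)$.

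(b) Fix $\eta\in(0,1/4]$ and put
$$t=(1-\eta)(1-2\eta)\frac{\Lambda}{2k},\qquad t'=\eta(1-2\eta)\frac{\log k}{4k},\qquad\theta=(1-\eta)t.$$
For large $k$, Lemma 3.4 applies to both $t$ and $t'$. It gives triangle pairs with
$$1-\theta\kappa_1=\eta,\qquad\kappa_2=4\eta^{-2}e^{(1-\eta)\Lambda},\qquad\kappa_1'=O(k/\log k),\qquad\kappa_2'=4\eta^{-2}k^{\eta/2}.$$
The implied constants depend only on $\eta$. Both $\nu/\log k$ and $1/k$ are at most $e^{-\Lambda}$, so
$$\theta\kappa_2(\nu\kappa_1'+\kappa_2')=O\Big(\Lambda e^{(1-\eta)\Lambda}\Big[\frac\nu{\log k}+k^{\eta/2-1}\Big]\Big)=O\big(\Lambda e^{-\eta\Lambda/2}\big).$$
This tends to zero uniformly in $\mu$, because $\Lambda\ge\log\log k$. The right side of the second inequality in (3.5) is at least $(1-\nu_0)\eta^2$. Thus, for large $k$, Theorem 3.7 yields
$$\Theta(E,\mu)\ge(1-\eta)^2(1-2\eta)\frac{\Lambda}{2k}.$$
Since $\eta$ is arbitrary, the lower bound follows. The upper bound is Corollary 4.2 below. ∎

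## 4. A Cycling Example

We first describe the mechanism informally. A dual coordinate jumps from about $-1$ to about $1$. The next extrapolation raises it by about $2\theta$, which multiplies its primal weight by about $e^{2k\theta}$. To preserve monotonicity, we let this coordinate have weight below about $1/k$ in $y_n$. The step size rule then allows its weight in $u_n$ to grow to about $\nu/\log k$ without reducing the step. The cycle closes when $2k\theta$ is about $\Lambda$.

**Theorem 4.1.** *For each $\varepsilon\in(0,1)$ there is $p_0>1$ with the following property. If $1<p\le p_0$ and $0<\mu<p-1$, then there exist*

- *an integer $N$ and a Lipschitz, strongly monotone operator $A:\ell_p^N\to\ell_q^N$,*
- *starting points $x_0,x_1$, a number $\varepsilon_0\in(0,1)$, and a positive number $\theta\le(1+2\varepsilon)(p-1)\Lambda/2$,*

*such that Algorithm 3.2 with $C=\ell_p^N$, $\lambda_1=1$ and $\theta_n\equiv\theta$ does not converge, for any $\delta_n\in[0,1]$, $\alpha_n\in(0,\varepsilon_0]$ and $\beta_n\in[1-\varepsilon_0,1]$. Along these runs, $\lambda_n\equiv1$.*

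*Proof.* Limits and the symbols $O$ and $o$ refer to $k\to\infty$ with $\varepsilon$ fixed. They are uniform in $\mu$.

**Step 1: the cycle.** Put
$$\tau=\frac{(1+\varepsilon)\Lambda}k,\qquad\tau'=\frac{(1+\varepsilon)\log k+\mu}k,\qquad\gamma=\tau'-\tau>0,\qquad\theta=\frac{\tau+2/k}{2-\tau-\tau'}.$$
Then $\theta=(1+\varepsilon+o(1))\Lambda/(2k)$, as required. Let
$$M=\lfloor(2-\tau')k\rfloor,\qquad\sigma=(2-\tau')/M,\qquad N=M+2.$$
Thus $k\sigma\ge1$ and $k\sigma\to1$.

We index coordinates by $\mathbb Z/N\mathbb Z$ and define $U,g,Y,W\in\ell_q^N$ by
$$U(j)=1-j\sigma\quad(0\le j\le M),\qquad U(-1)=1-\tau,$$
$$g(-1)=\gamma,\qquad g(0)=k^{-1-\varepsilon/2}\gamma,\qquad g(j)=0\ \text{ otherwise},$$
$$Y=U-g,\qquad W(j)=(1+\theta)U(j-1)-\theta U(j-2).$$
In particular, $U(-2)=-(1-\tau')$, $Y(-1)=1-\tau'$, and
$$W(0)=1+2/k,\qquad W(1)=1+\theta\tau,\qquad W(j)=U(j-1)-\theta\sigma\quad(2\le j\le M+1).$$
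Let $\bar u=J^{-1}U$, $\bar y=J^{-1}Y$ and $\bar w=J^{-1}W$.

The quantities $\theta\tau$, $\theta\sigma$ and $g(0)$ are all $o(1/k)$. Hence, for fixed $j\ge0$,
$$Y(j)^k\to e^{-j},\qquad W(j+1)^k\to e^{-j},\qquad W(0)^k\to e^2.$$
The same limits hold with exponent $q$. The inequality $(1-t)^k\le e^{-kt}$, for $0\le t\le1$, dominates the positive entries by a geometric series. It also shows that the negative entries, together with the entry of index $-1$, contribute $O(k^{-1-\varepsilon})$ to $\sum|Y(j)|^k$ and to $\sum|W(j)|^k$. With $s_0=(1-e^{-1})^{-1}$, we conclude that $\|Y\|^{k-1}\to s_0$ and $\|W\|^{k-1}\to e^2+s_0$. Therefore
$$\bar y(0)\to\frac1{s_0},\qquad\bar y(1)\to\frac1{es_0},\qquad\bar w(0)\to\frac{e^2}{e^2+s_0},\qquad\bar w(1)\to\frac1{e^2+s_0}.$$
These limits are approximately $0.632$, $0.233$, $0.824$ and $0.111$.

In both $\bar y$ and $\bar w$, the second largest entry has index $1$. So for large $k$, each $\bar z\in\{\bar y,\bar w\}$ satisfies
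$$\bar z(0)-\max_{j\ne0}\bar z(j)\ge\tfrac13,\qquad|\bar z(-1)|=O(k^{-1-\varepsilon}),\qquad-O(k^{-1-\varepsilon})\le\bar z(j)\le1.\tag{4.1}$$
Furthermore, using $\|U\|\ge1$ for the last two estimates,
$$\bar w(0)-\bar y(0)\ge\tfrac16,\qquad|\bar u(j)|\le1,\qquad0\le\bar u(-1)\le e^{-(1+\varepsilon)\Lambda}.\tag{4.2}$$

**Step 2: monotonicity of the data.** For a vector $f$, write $f^n(j)=f(j+n)$. These shifts commute with $J$, and
$$W^n=(1+\theta)U^{n-1}-\theta U^{n-2}.$$
We want an operator with
$$A\bar y^n=W^n-U^n,\qquad A\bar w^n=W^n-Y^n.\tag{4.3}$$
We claim that these $2N$ prescribed pairs are strictly monotone.

For the two pairs with the same $n$, (4.1) and (4.2) give
$$\langle\bar w-\bar y,g\rangle\ge\gamma\big(\tfrac16k^{-1-\varepsilon/2}-O(k^{-1-\varepsilon})\big)>0.$$

For pairs with different shifts, subtract the constant vector with entries $(1-\theta)\sigma$ from all prescribed values. This does not affect monotonicity. Each of $W-U$ and $W-Y$ then becomes a vector $\zeta$ supported on $\{-1,0,1\}$, with
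$$\zeta(0)=\frac{1+o(1)}k,\qquad\zeta(1)=\theta(\tau+\sigma)=o(1/k),\qquad-3\le\zeta(-1)\le0.$$
Let $(\bar z,\zeta)$ and $(\bar z',\zeta')$ be two of the resulting unshifted pairs, possibly equal, and let $m\not\equiv0\pmod N$. The pairing of the differences between the first pair and the $m$-th shift of the second is
$$\sum_j\big(\bar z(j)-\bar z'(j+m)\big)\zeta(j)+\sum_j\big(\bar z'(j)-\bar z(j-m)\big)\zeta'(j).$$
We estimate it by (4.1).

- The two terms with $j=0$ sum to at least $(2/3-o(1))/k$.
- The terms with $j=1$ are $o(1/k)$.
- The terms with $j=-1$ are at least $-O(k^{-1-\varepsilon})$.

The total is positive for large $k$, uniformly in $m$. This proves the claim. In particular, the $2N$ points $\bar y^n,\bar w^n$ are distinct.

**Step 3: the step size test.** By (4.1), (4.2) and $e^\Lambda\le k$,
$$2\langle\bar u-\bar y,g\rangle=O\big(\gamma e^{-(1+\varepsilon/2)\Lambda}\big).$$
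If $\Lambda=\log k$, then $\gamma=\mu/k$. Otherwise $e^{-\Lambda}=\mu k/\log k$ and $\gamma=O(\log k/k)$. In both cases $\gamma e^{-\Lambda}=O(\mu)$, so the displayed quantity is $o(\mu)$. Since $\|\bar w-\bar y\|\ge1/6$, for large $k$ we obtain
$$2\langle\bar u-\bar y,U-Y\rangle<\mu\|\bar w-\bar y\|^2.\tag{4.4}$$

**Step 4: the operator.** Now fix a sufficiently large $k$, and fix $\mu$. Strict monotonicity and (4.4) are open conditions on $(U,Y)$, with $W$ determined by $U$. After a small perturbation, we may therefore assume that no coordinate of $Y$ or $W$ vanishes and that $U$ is still nonconstant.

Then $J$ is smooth near every $\bar y^n$ and $\bar w^n$. It is strongly monotone by (P2) and Lemma 2.2. On small disjoint closed balls around these points, define
$$A_0x=\begin{cases}W^n-Y^n+\frac12(Jx-W^n),&x\text{ near }\bar w^n,\\ W^n-U^n+2(Jx-Y^n),&x\text{ near }\bar y^n.\end{cases}$$
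On each ball, $A_0$ is Lipschitz and strongly monotone. If the balls are small enough, Step 2 bounds $\langle x-x',A_0x-A_0x'\rangle$ below by a positive constant whenever $x,x'$ lie in different balls. Thus $A_0$ is Lipschitz and strongly monotone on their union. Let $A$ be an extension given by Lemma 2.5. It satisfies (4.3).

**Step 5: the iterates.** Since $C$ is the whole space, so is $T_n$. Suppose that $\lambda_n=1$ and $\|Jw_n-W^n\|\le3\rho$, where $\rho>0$ is small. Then
$$Jy_n=Jw_n-Aw_n=Y^n+\tfrac12(Jw_n-W^n).$$
So $y_n$ lies in the ball around $\bar y^n$, and
$$Ju_n=Jw_n-Ay_n=U^n.$$
Also $Aw_n-Ay_n=Ju_n-Jy_n$. Hence (4.4) and continuity give $\lambda_{n+1}=1$ if $\rho$ is small enough. Fix such a $\rho$ that works for all $N$ shifts and satisfies $2\rho<\|U^1-U^0\|$.

Start from $x_0=\bar u^{-1}$ and $x_1=\bar u^0$. Suppose inductively that $\lambda_n=1$ and $\|Jx_j-U^{j-1}\|\le\rho$ for $j=n-1,n$. Then $\|Jw_n-W^n\|\le3\rho$, so $\lambda_{n+1}=1$ and
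$$Jx_{n+1}-U^n=(1-\beta_n)(Jz_n-U^n)-\alpha_n\beta_nU^n.$$
The norm of the right side is at most $\varepsilon_0(5\|U\|+3\rho)$, which is at most $\rho$ for small $\varepsilon_0$. This completes the induction.

Consequently, $\|Jx_{n+1}-Jx_n\|\ge\|U^1-U^0\|-2\rho>0$ for all $n$, and $\{x_n\}$ does not converge. ∎

**Corollary 4.2.** *For every infinite-dimensional $E=L_p(\Omega)$,*
$$\Theta(E,\mu)\le(1+o(1))\frac{(p-1)\Lambda}2\qquad(p\downarrow1),$$
*uniformly in $\Omega$ and in $0<\mu<p-1$.*

*Proof.* Choose disjointly supported unit vectors $f_1,\dots,f_N\in E$. Let $\iota:\ell_p^N\to E$ be the corresponding isometric embedding, and put $Px=(\langle x,Jf_j\rangle)_{j}$. Then $P\iota$ is the identity and $J\iota=P^*J$.

With $A$ from Theorem 4.1, the operator $P^*AP$ is monotone, Lipschitz and weakly sequentially continuous, and it has a zero. Take $C=E$ and start from $\iota x_0,\iota x_1$. The iterates are the images under $\iota$ of those in Theorem 4.1. The choice $\delta_n=\theta_n=\theta$, $\alpha_n=\varepsilon_0/n$ and $\beta_n=1-\varepsilon_0$ shows that neither $\theta$ nor any larger number is admissible. ∎

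## 5. Conclusion

We have determined, asymptotically as $p\downarrow1$ with $\mu/(p-1)$ bounded away from $1$, how much unsafeguarded inertia the double inertial subgradient extragradient method tolerates in $L_p$. The answer depends on the constant in the step size rule. It moves from $\frac12(p-1)\log\log\frac1{p-1}$ to $\frac12(p-1)\log\frac1{p-1}$ as $\mu$ decreases from a fixed fraction of $p-1$ to $(p-1)^2$.

The cycles use relaxation parameters near $1$ and operators whose Lipschitz constant is not controlled. We therefore do not claim sharpness when $\beta_n$ is kept a fixed distance from $1$, or when the initial step is chosen from a known Lipschitz constant, although Theorem 3.7 applies in both cases. The exact value of $\Theta$ for a fixed $p$ is not determined here.
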